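# Online Service Migration with a Limited Awareness Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**—A datacenter that must decide whether to migrate a service may know its traffic only through load counters for the last $R$ hops. Tziritas et al. built their migration algorithm around this awareness radius, but analyzed it only when $R$ covers the whole network. We bound the cost of a smaller radius, in a model with traffic rates and instantaneous migrations. On every unit-weight tree of diameter $\Delta$, the optimal deterministic competitive ratio is $(1+o(1))\sqrt{2\ln(\Delta/R)}$ as $\Delta/R$ grows. With randomization, an oblivious adversary and exact counters, radius one suffices for ratio 3 on trees, and for ratio $O(\log n)$ on every $n$-node network under a suitable fixed multipath routing. The choice of routing is essential. Shortest-path routing forces a deterministic ratio of $\Omega(\sqrt{n/R})$ on odd rings and, with unfavorable tie-breaking, a randomized ratio of $\Omega((n/R)^{1/3})$ on some networks. Finally, for constant radius and counters of small constant error, the best worst-case randomized ratio over all routings is $\log n$ up to $\log\log n$ factors.

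**Index Terms**—Online service migration, page migration, local information, competitive analysis, oblivious routing

## 1 Introduction

Moving a service toward its clients saves network overhead, but the move has an overhead of its own, and the clients may be gone before it is repaid. When the origin of every request is known, this is the page migration problem, which has constant-competitive algorithms on all networks.

Tziritas et al. [15] asked for a distributed algorithm that works with less information. In their model the hosting datacenter knows its neighborhood up to an *awareness radius* of $R$ hops. All traffic from farther away is merged into load variables at the boundary. They state a ratio of 3.8 for trees and outline an $O(\log n)$ extension to general graphs through tree embeddings. Their analysis, however, sets $R$ equal to the diameter, so it leaves open what a local algorithm can guarantee.

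The difficulty is that a host with a small radius sees the direction of its traffic but not the distance. It therefore does not know its own cost. If it moves slowly, distant clients are expensive for a long time. If it moves quickly, clients just beyond its horizon can lead it across the network. In a graph with cycles, even the direction may be misleading.

We study this question with traffic given by rates and with instantaneous migrations. The randomized bounds are against an oblivious adversary. Our contributions are the following.

**(a)** We give a deterministic algorithm for weighted trees. On unit-weight trees with $\Delta\ge 8R$ its ratio is $\sqrt{2\Lambda}+O(\Lambda^{3/7})$, where $\Lambda=\ln(\Delta/R)$. On every such tree, no deterministic algorithm beats $\sqrt{2\Lambda}$ (Theorems 1 and 2). A constant deterministic ratio on these trees is thus possible exactly when $R=\Omega(\Delta)$.

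**(b)** We give a randomized algorithm with $R=1$ and exact counters that is $3\alpha$-competitive under any *additive* routing of stretch $\alpha$. No algorithm using that routing beats $\alpha$, whatever its radius. This yields ratio 3 on trees and, for a suitable routing, $O(\log n)$ on every network (Theorem 3 and Corollary 1).

**(c)** We prove polynomial lower bounds under shortest-path routing: on odd rings for deterministic algorithms, and on a constructed network with specified tie-breaking for randomized ones (Theorems 4 and 5).

**(d)** For constant $R$ and counters with small constant error, we show that no choice of routing beats $\Omega(\log n/\log\log n)$ in the worst case, and that $O(\log n\log\log n)$ is attainable (Theorem 6). In this setting, the logarithmic loss in [15] is close to unavoidable.

Section 2 reviews earlier work, and Section 3 defines the model. Sections 4 and 5 present the algorithms, which Section 6 analyzes. Section 7 treats shortest-path routing and inexact counters. Section 8 concludes.

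## 2 Related Work

Page migration with known request origins is well studied. Ref. [5] gives an optimal 3-competitive deterministic algorithm for trees, and [4] gives a 4-competitive one for general networks. Ref. [16] gives randomized algorithms for general networks, including a 3-competitive one that moves to the requester after a coin flip. Our randomized algorithm simulates that rule and reuses its potential function. The new point is that the simulation needs only link counters. The distributed algorithms of [2] exchange control messages across the network, which a bounded awareness radius excludes.

Placement from local traffic information has also been considered. Ref. [8] reoptimizes within a ball and maps outside demand to its boundary. Ref. [10] moves a service hop by hop and reaches the optimal location on trees. These works do not give competitive ratios for arbitrarily changing demand.

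On a path, our problem is a case of online convex optimization with switching costs, for which [3] obtains ratio 2 with full information. Ref. [13] gives competitive bounds for smooth costs from one gradient and one function value per step. The function value is precisely what our host lacks. Ref. [11] tracks a moving target from binary feedback, without switching costs. Ref. [17] uses only gradients and includes switching costs. It bounds the additive regret against a fixed comparator, with a square-root-logarithmic factor. Exponentially growing steps, which our tree algorithm uses, are familiar from that line of work. Its regret bound grows with time even if the optimum does not, so it does not give a competitive ratio.

For general graphs we use the localization of electrical flows [7], [12], low-stretch spanning trees [1], and the $\ell_1$-distortion of expanders [9]. Deriving an oblivious routing from localization is a known idea [6], [14], and we include the short derivation only for completeness.

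The closest work is [15], from which we take the cost model and the load variables. We know of no earlier result that determines the competitive ratio as a function of $R$.

## 3 System Model and Problem Definition

The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes, link weights $w_e>0$, shortest-path distance $d$ and diameter $\Delta$. Services do not interact in [15], so we consider one service and scale its size to 1. Migrating it over a link $e$ is instantaneous and costs $w_e$.

At time $t$, node $v$ generates traffic at rate $\sigma^t_v\ge0$. An input is a right-continuous, piecewise constant traffic function with finitely many pieces on a finite interval. We usually omit $t$, and write

$$|\sigma|=\sum_v\sigma_v,\qquad f(x)=\sum_v\sigma_v\,d(v,x).$$

A *routing* specifies, for each source $v$ and host $h$, how the traffic of $v$ is split among simple paths to $h$. Let $W(v,h)$ be the mean weight of these paths. The *stretch* is $\max_{v\ne h}W(v,h)/d(v,h)$. While the service is at $h$, the algorithm pays access cost at rate $\sum_v\sigma_vW(v,h)$. The offline optimum OPT starts at the same node as the algorithm and always uses shortest paths. At node $u$ it therefore pays at rate $f(u)$.

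The host has one *load variable* for each path $P$ of at most $R$ hops that ends at it. This variable is the rate of the traffic whose route, cut down to its last $R$ hops, is $P$. On a tree, these variables carry the same information as those of [15]. For $R=1$ they are the host's own traffic and the traffic arriving on each link. We call their values the *view*. They are exact except in Section 7.2.

An algorithm is *$R$-aware* if it learns about the traffic only through the views of its hosts. Its state travels with the service. It may cross several links at one instant and read the view at each node, but it makes finitely many migrations in bounded time. Our lower bounds allow it unlimited memory and full knowledge of the graph and the routing.

An algorithm is *$\zeta$-competitive* if $\mathbb E[\mathrm{ALG}]\le\zeta\cdot\mathrm{OPT}+\beta$ for every input, with $\beta$ independent of the input. The problem is as follows: *given a network and a radius $R$, find the smallest competitive ratio of an $R$-aware algorithm.*

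We write $z^+=\max(z,0)$ and $\ln^+z=(\ln z)^+$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Probe, Drift and Settle Algorithm

This section presents our deterministic algorithm for trees, called PDS. Let $\rho\in(0,\Delta]$ be a lower bound on the weight of every $R$-hop path. For unit weights, take $\rho=\min(R,\Delta)$. The algorithm is given $\rho$ and the parameters

$$\Lambda=\ln(\Delta/\rho),\qquad c=\max\{\sqrt{\Lambda/2},\,16^7\},\qquad \varepsilon=c^{-1/7}\le 1/16 .$$

Regard each link $e$ as a segment of length $w_e$, and extend $f$ linearly along it. Then $f$ is nonnegative and convex along every path. At a point that is not a minimizer, $f$ therefore decreases in exactly one direction, which we call *downhill*.

PDS moves a virtual *cursor* $x$ along the segments, starting at the host $h$. When the cursor is on a link $e=\{h,h'\}$ and comes within $\varepsilon w_e$ of $h'$, the service migrates to $h'$. Thus the cursor is always at the host or inside a link incident to it.

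Two quantities control the speed of the cursor:

- $g$ is the magnitude of the downhill slope at $x$, with $g=0$ at a minimizer.
- $\Gamma=f(h)-\min\{f(p):p\text{ is within }R\text{ hops of }h\}$ is the largest visible gain.

The host can compute both. Consider a link $e=\{p,p'\}$ whose farther end $p'$ is within $R$ hops, and let $r$ be the traffic that originates on the side of $p'$. Then $f(p')-f(p)=w_e(|\sigma|-2r)$, and both $r$ and $|\sigma|$ are sums of load variables. If $x$ is a minimizer then so is $h$, so $\Gamma>0$ implies $g>0$.

```
b = ρ
repeat                                  // one iteration is a round
    a = x;  s = b;  B = 0               // anchor, scale, backward distance
    PROBE:  move downhill at speed c·g·s until B = ε·s, where
                s increases by all distance travelled, and
                B increases by all distance travelled toward a
            ℓ = s
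            return the cursor to a instantaneously
    DRIFT:  move downhill at speed g·ℓ/ε for a total distance ε²·ℓ
    SETTLE: move downhill at speed Γ/ε³ for a total distance ρ
    b = ρ + ε³·ℓ
```
*Fig. 1. Pseudocode of PDS. A stage waits whenever its speed is zero.*

The probe accelerates until the traffic has pushed it back appreciably, and so produces a distance estimate $\ell$. The drift uses this estimate to make slow but lasting progress. The settling stage pays for starting every probe at a scale of at least $\rho$.

Each complete round has $\int g\,dt\ge\varepsilon^3$, so every input has finitely many rounds. Within a stage, the downhill motion does not reverse while the traffic is constant. Hence there are finitely many migrations.

## 5 Tracing Traffic in General Network Graphs

For a routing, let $J_{vx}(p,q)=-J_{vx}(q,p)$ be the net fraction of the traffic from $v$ to $x$ that crosses the link from $p$ to $q$, with $J_{xx}=0$. We call the routing *additive* if

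$$J_{vx}=J_{vy}+J_{yx}\qquad\text{for all }v,y,x.$$

Such routings are also called linear. Routing along a spanning tree is additive, and so is routing by electrical flows. Mixtures of additive routings are additive.

Additivity lets a host reconstruct the traffic that its links would carry if the service were elsewhere. Let $F=\sum_v\sigma_vJ_{vx}$ be the net flow when the host is $x$. For any node $y$ we have $F=\sum_v\sigma_vJ_{vy}+|\sigma|J_{yx}$. Simple paths to $y$ never leave $y$. Hence, for each neighbor $p$ of $y$,

$$F(p,y)=r_p-|\sigma|\,J_{yx}(y,p),\tag{1}$$

where $r_p$ is the traffic that arrives from $p$ *when the host is $y$*. The number $J_{yx}(y,p)$ is an entry of $y$'s own routing table. So a 1-aware algorithm at $y$ can evaluate (1).

Our randomized algorithm, TRACE, acts at the events of a Poisson process of rate $|\sigma^t|/2$. At an event it records the current host $x$ and walks backward along $F$. At the current node $y$, it computes

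$$N(y)=\sigma_y+\sum_pF(p,y)^+ .$$

It stops with probability $\sigma_y/N(y)$, and migrates to the neighbor $p$ with probability $F(p,y)^+/N(y)$. Between events, TRACE keeps no traffic history.

## 6 Competitive Analysis

We first outline the proofs. Lemma 1 collects consequences of convexity. Lemmas 2 and 3 bound the migration cost of PDS, and Lemmas 4 and 5 bound its access cost. They are combined in Theorem 1, which Theorem 2 matches. Lemma 6 shows that TRACE samples a client, which leads to Theorem 3.

### 6.1 The Competitive Ratio of PDS

Let $u$ be the current node of OPT. Let $d(x,V)$ be the distance from $x$ to the nearest node, and put

$$H(x,u)=d(x,u)+d(x,V)/\varepsilon .$$

Then $H(x,u)\le 2d(x,u)/\varepsilon$. Moreover, $H$ is 1-Lipschitz in $u$ and $(2/\varepsilon)$-Lipschitz in $x$.

**Lemma 1.** *(a) Whenever the cursor moves downhill and away from $u$, we have $f(u)\ge g\,d(x,u)$ and $f(u)\ge\Gamma$.*

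*(b) At all times, $f(h)-f(u)\le gH(x,u)$ and $f(h)-f(u)\le\Gamma\,(1+H(x,u)/\rho)$.*

*(c) The migration cost is at most $1/(1-2\varepsilon)$ times the distance travelled by the cursor.*

**Proof.** (a) Follow the path from $u$ through $x$ to the downhill end of the cursor's link. By convexity its slope is at most $-g$ throughout. The path contains $h$. Therefore $f(u)\ge f(x)+g\,d(x,u)$ and $f(u)\ge f(h)\ge\Gamma$.

(b) If the node nearest to $x$ is not $h$, it is at distance at least $\varepsilon w_e$, where $e$ is the cursor's link. So in all cases $d(x,h)\le d(x,V)/\varepsilon$. The first bound follows from $f(h)\le f(x)+g\,d(x,h)$ and $f(x)\le f(u)+g\,d(x,u)$.

The second bound is immediate if $u$ is within $R$ hops of $h$. Otherwise let $p$ be the node $R$ hops from $h$ toward $u$. Convexity gives

$$\frac{f(h)-f(u)}{d(h,u)}\le\frac{f(h)-f(p)}{d(h,p)}\le\frac{\Gamma}{\rho},$$

and $d(h,u)\le H(x,u)$.

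(c) Before each migration over a link $e$, and after the preceding migration, the cursor crosses the middle part of $e$. That part has length $(1-2\varepsilon)w_e$. □

Lemmas 2–5 concern one complete round, with anchor $a$, initial scale $b$ and final scale $\ell$, so that $\rho\le b\le\ell$. Let $A$ and $M$ be the access and migration costs of OPT in this round. Let $\delta$ and $\delta'$ be the values of $d(x,u)$ at its start and end. During the probe,

$$s\ \ge\ d(x,a)=s-b-2B\ \ge\ (1-2\varepsilon)s-b. \tag{2}$$

**Lemma 2.** $\ \delta'\le\delta-\min(\delta,\varepsilon^2\ell)+\varepsilon^3\ell-\rho+M+2A/\varepsilon^4$.

**Proof.** Let $A_i$ and $M_i$, for $i=1,2,3$, be the costs of OPT in the three stages. After the return to the anchor, $d(x,u)\le\delta+M_1$.

Suppose that during the drift the cursor moves away from $u$ while $d(x,u)>\varepsilon^3\ell$. By Lemma 1(a), its speed is $g\ell/\varepsilon\le f(u)/\varepsilon^4$. All such motion therefore has total length at most $A_2/\varepsilon^4$.

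If $d(x,u)>\varepsilon^3\ell$ throughout the drift, its final value is at most $\delta+M_1+M_2-\varepsilon^2\ell+2A_2/\varepsilon^4$. Otherwise, counting from the last moment at which $d(x,u)\le\varepsilon^3\ell$, its final value is at most $\varepsilon^3\ell+M_2+A_2/\varepsilon^4$. Both bounds are at most

$$(\delta-\varepsilon^2\ell)^++\varepsilon^3\ell+M_1+M_2+2A_2/\varepsilon^4 .$$

In the settling stage the cursor travels a distance $\rho$. By Lemma 1(a), at most $A_3/\varepsilon^3$ of it is away from $u$. This stage thus adds at most $-\rho+M_3+2A_3/\varepsilon^3$ to $d(x,u)$. □

**Lemma 3.** $\ (1-6\varepsilon)\ell\le cA+\big(\min(\delta,\varepsilon^2\ell)+M+b\big)/\varepsilon^2$.

**Proof.** If $\delta+M>\varepsilon^2\ell$ or $b>\varepsilon^2\ell$, the last term is at least $\ell$. Assume neither holds. Then $d(a,u)\le\varepsilon^2\ell$ throughout the round.

Consider the part of the probe with $s\ge\varepsilon\ell$. By (2),

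$$d(x,a)-d(a,u)\ge(1-2\varepsilon)s-2\varepsilon^2\ell\ge(1-4\varepsilon)s>0 .$$

So $d(x,u)\ge(1-4\varepsilon)s$, and any motion away from $a$ is also away from $u$. By Lemma 1(a), such motion has speed $cgs\le cf(u)/(1-4\varepsilon)$.

In this part the cursor travels $(1-\varepsilon)\ell$, of which at most $\varepsilon\ell$ is toward $a$. Hence $cA\ge(1-4\varepsilon)(1-2\varepsilon)\ell\ge(1-6\varepsilon)\ell$. □

**Lemma 4.** $\ \delta\le\ell+M+cA/\varepsilon$.

**Proof.** Assume $\delta>\ell+M$. Then the walk of OPT in this round avoids the ball of radius $\ell$ around $a$, while the probe stays inside that ball. Seen from the probe, the direction of $u$ is therefore always that of OPT's initial node $u_0$.

Before its return, the probe travels $\ell-b$ and ends at distance $\ell-b-2\varepsilon\ell$ from $a$. Its motion toward $u_0$ exceeds its motion away from $u_0$ by at most this displacement. So at least $\varepsilon\ell$ of its motion is away from $u_0$.

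During that motion the speed is at most $cg\ell$, and Lemma 1(a) gives $f(u)\ge g(\delta-M-\ell)$. Thus $A\ge\varepsilon(\delta-M-\ell)/c$. □

To bound the access cost, define

$$\Phi(z,s)=\int_s^\infty\frac{(z-y)^+}{y}\,dy .$$

This function is nonnegative and nondecreasing in $z$. Directly from the integral, for $z\le z'$ and all $s,s'>0$,

$$\Phi(z',s)\le\Phi(z,s)+(z'-z)\ln^+\frac{z'}{s},\qquad \Phi(z,s')\le\Phi(z,s)+z\ln^+\frac{s}{s'} .\tag{3}$$

Let $\Psi$ and $\Psi'$ be the values of $\Phi(H(x,u),b)/c$ at the start of this round and of the next. The *excess* of a period is $\int(f(h)-f(u))\,dt$ over that period.

**Lemma 5.** *The excess of the round is at most*

$$\Psi-\Psi'+\frac{\Lambda+\ln(2/\varepsilon)}{c}\,M+O\big(\varepsilon^2(\ell+M)+\varepsilon cA\big).$$

**Proof.** Let $Z$ be the maximum of $H(a,u)$ over the round. It exceeds the initial value by at most $M$, and $Z\le(2/\varepsilon)\min(\Delta,\delta+M)$. Since $b\ge\rho$, (3) gives

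$$\Phi(Z,b)\le c\Psi+M\,(\Lambda+\ln(2/\varepsilon)).\tag{4}$$

During the probe we have $g\,dt=ds/(cs)$ and $H(x,u)\le Z+2s/\varepsilon\le(Z-s)^++3s/\varepsilon$. By Lemma 1(b), the excess of the probe is at most

$$\frac{\Phi(Z,b)-\Phi(Z,\ell)}{c}+\frac{3\ell}{\varepsilon c}.\tag{5}$$

In the other two stages the cursor stays within $\varepsilon^2\ell+\rho\le2\ell$ of $a$. There, $H(x,u)\le Z'$, where $Z'=Z+4\ell/\varepsilon$. The drift has $\int g\,dt=\varepsilon^3$, and the settling stage has $\int\Gamma\,dt=\varepsilon^3\rho$. By Lemma 1(b), their combined excess is at most

$$\varepsilon^3Z'+\varepsilon^3(\rho+Z')\le3\varepsilon^3Z'.\tag{6}$$

The next initial scale is at least $\varepsilon^3\ell$. Using both parts of (3) and $\ln^+z\le z$, we obtain

$$c\Psi'\le\Phi(Z',\ell)+3Z'\ln(1/\varepsilon)\le\Phi(Z,\ell)+7Z'/\varepsilon.\tag{7}$$

Combine (4)–(7), and recall that $1/(\varepsilon c)=\varepsilon^6$. This gives the claimed bound with the error term $O(\varepsilon^3Z')=O(\varepsilon^2(\delta+M+\ell))$. Lemma 4 completes the proof. □

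**Theorem 1.** *On every weighted tree, PDS is a deterministic $R$-aware algorithm with competitive ratio at most $\sqrt{2\Lambda}+O(1+\Lambda^{3/7})$, where $\Lambda=\ln(\Delta/\rho)$.*

**Proof.** By (2) and induction, $b\le2\Delta$ and $s\le4\Delta$ at all times. Consider the last, incomplete round. The cursor travels $O(\Delta)$ in it, and $H\le2\Delta/\varepsilon$. Its first two stages have $\int g\,dt\le\ln(4\Delta/\rho)/c+\varepsilon^3$, and its third has $\int\Gamma\,dt\le\varepsilon^3\rho$. By Lemma 1, this round adds only a constant to the migration cost and the excess.

Let there be $K$ complete rounds, and let $S$ be the sum of their final scales. Let $A^*$ and $M^*$ be the total access and migration costs of OPT. Initially $\delta=0$ and $\Psi=0$. Summing Lemma 2 gives

$$\sum\min(\delta,\varepsilon^2\ell)+K\rho\le\varepsilon^3S+M^*+2A^*/\varepsilon^4.\tag{8}$$

The initial scales sum to at most $K\rho+\varepsilon^3S$. Summing Lemma 3, and using (8) and $\varepsilon^{-6}=\varepsilon c$, we get

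$$(1-8\varepsilon)S\le(1+2\varepsilon)cA^*+M^*/\varepsilon^2.\tag{9}$$

In the complete rounds the cursor travels at most $(2+\varepsilon^2)S+K\rho$. By Lemma 1(c), (8) and (9), the migration cost is, up to an additive constant, at most

$$(2+O(\varepsilon))\,cA^*+O(\varepsilon^{-2})M^* .$$

By Lemma 5 and (9), the access cost is, up to an additive constant, at most

$$O(\varepsilon c)A^*+(\Lambda/c+O(1))M^* .$$

Since $\Lambda\le2c^2$, the ratio is at most $2c+O(\varepsilon c)=2c+O(c^{6/7})$. □

The proof uses only that $f$ is nonnegative and convex along paths. The theorem therefore holds for any such access cost, provided that the host sees the differences of $f$ within $R$ hops.

### 6.2 A Matching Lower Bound

**Theorem 2.** *On every unit-weight tree of diameter $\Delta\ge8R$, every deterministic $R$-aware algorithm has competitive ratio at least $C=\sqrt{2\ln(\Delta/R)}$.*

**Proof.** Note that $C\ge2$. Fix a competitive algorithm. If a single source stays active forever, the algorithm must eventually spend an interval of time at that source, since otherwise its cost is unbounded and that of OPT is bounded. We then say that it *rests* there.

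We build the input in phases. A phase starts, at local time 0, with the algorithm and the adversary at the same end of a fixed longest path. Number the nodes of this path $0,\dots,\Delta$ from that end. The *level* of a node of the tree is the number of the nearest path node.

Consider the algorithm's response to traffic of rate 1 at node $\Delta$, continued forever. Let $X(t)$ be the smaller of $\Delta-R$ and the highest level visited in $[0,t]$.

Define the *lure* to be traffic of rate 1 at node $X(t)+R$. While $X(t)<\Delta-R$, the routes from $X(t)+R$ and from $\Delta$ have the same last $R$ hops at every host visited so far. Afterward the two inputs coincide. The algorithm therefore responds to both in the same way. We distinguish two cases.

*Case 1: $2X(t)>C\int_0^t(X+R)$ for some $t$.* Choose $t'>t$ such that $2X(t)>C\int_0^{t'}(X+R)$. Play the lure until $t'$, and then generate traffic at node 0 until the algorithm rests there. The algorithm pays at least $2X(t)$ for migrations. The adversary stays at node 0 and pays $\int_0^{t'}(X+R)$.

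*Case 2: there is no such $t$.* Gronwall's inequality gives $X(t)+R\le Re^{Ct/2}$, which is less than $\Delta$ for $t<C$. Generate traffic at node $\Delta$ until the algorithm rests there. Its access cost is at least

$$\int_0^C\big(\Delta-Re^{Ct/2}\big)\,dt\ \ge\ C\Delta-\frac{2\Delta}{C}\ \ge\ (C-1)\Delta .$$

Its migration cost is at least $\Delta$. The adversary migrates at once and pays $\Delta$.

In both cases the algorithm pays at least 1, and at least $C$ times as much as the adversary. Both finish at the same end of the path. Repeating the phases makes any additive constant negligible. □

### 6.3 The Competitive Ratio of TRACE

**Lemma 6.** *Under an additive routing of stretch $\alpha$, a walk of TRACE that starts at $x$ stops at $v$ with probability $\sigma_v/|\sigma|$. Its expected cost is at most $\alpha f(x)/|\sigma|$.*

**Proof.** This is a flow decomposition argument. Conservation of $F$ states that

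$$N(y)=|\sigma|\,\mathbf 1[y=x]+\sum_qF(y,q)^+ .$$

In particular, $N>0$ at every node the walk can reach. Let $m_i(y)$ be the expected number of visits to $y$ among the first $i$ positions. Then $m_0=0$ and

$$m_{i+1}(y)=\mathbf 1[y=x]+\sum_{q:\,F(y,q)>0}m_i(q)\,\frac{F(y,q)}{N(q)} .$$

By induction, $m_i(y)\le N(y)/|\sigma|$ for all $i$. So the walk stops almost surely, and it stops at $v$ with probability at most $\sigma_v/|\sigma|$. These upper bounds sum to 1, so they are equalities.

Likewise, the expected number of crossings of a link $e$ is at most $|F(e)|/|\sigma|$. Finally, $\sum_ew_e|F(e)|\le\sum_v\sigma_vW(v,x)\le\alpha f(x)$. □

**Theorem 3.** *Under any additive routing of stretch $\alpha$, TRACE is 1-aware and $3\alpha$-competitive against an oblivious adversary. No algorithm that uses this routing has ratio below $\alpha$, for any $R$.*

**Proof.** As in [16], use the potential $3\alpha\,d(x,u)$, where $x$ is the host. A migration of OPT raises it by at most $3\alpha$ times the cost of that migration.

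TRACE pays access cost at rate at most $\alpha f(x)$. By Lemma 6, it pays migration cost at expected rate at most $\alpha f(x)/2$. Its walks change $d(x,u)$ at expected rate

$$\tfrac12\big(f(u)-|\sigma|\,d(x,u)\big)\le f(u)-\tfrac12f(x),$$

where we used $f(x)\le f(u)+|\sigma|\,d(x,u)$. Cost plus potential therefore grows at expected rate at most $3\alpha f(u)$. This proves the upper bound.

For the lower bound, take $v\ne x$ with $W(v,x)=\alpha\,d(v,x)$. Generate traffic of rate 1 at $v$ and of a sufficiently large rate at $x$. Every host then costs at least $\alpha\,d(v,x)$ per unit time, while OPT can pay $d(v,x)$ at $x$. □

We now use the following localization theorem [7], which improves the $O(\log^2n)$ bound of [12]. Give a connected $n$-node graph positive conductances $\kappa_e$. Let $\mathcal L^\dagger$ be the pseudoinverse of its Laplacian, and let $\chi_e$ be the signed incidence vector of $e$. Then the matrix with entries

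$$\bar\Pi_{ee'}=\sqrt{\kappa_e\kappa_{e'}}\,\big|\chi_e^{\top}\mathcal L^\dagger\chi_{e'}\big|$$

has spectral norm $O(\log n)$.

**Corollary 1.** *TRACE is 3-competitive on trees. Every network has a fixed additive routing under which TRACE is $O(\log n)$-competitive. On some networks, every algorithm under every additive routing has ratio $\Omega(\log n)$.*

**Proof.** The routing of a tree is additive and has stretch 1.

An electrical flow is acyclic, so it decomposes into simple paths with $W(v,x)=\sum_ew_e|J_{vx}(e)|$. This $W$ is symmetric and satisfies the triangle inequality. Let $\mathcal K$ be the closed convex hull of the electrical routings. Its members are additive and inherit both properties. It therefore suffices to bound $W(e)/w_e$ for every link $e$, where $W(e)$ is the value of $W$ between the ends of $e$.

For a positive probability vector $(q_e)$, choose $\kappa_e=q_e/w_e^2$. A unit current between the ends of $e$ puts a current of magnitude $\sqrt{\kappa_{e'}/\kappa_e}\,\bar\Pi_{ee'}$ on $e'$. Hence

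$$\sum_eq_e\frac{W(e)}{w_e}=\sum_{e,e'}\sqrt{q_eq_{e'}}\,\bar\Pi_{ee'}=O(\log n).$$

By continuity and the minimax theorem, some routing in $\mathcal K$ has $W(e)/w_e=O(\log n)$ for all $e$.

Conversely, fix a node $o$ and an additive routing of stretch $\alpha$. The map $v\mapsto(w_eJ_{vo}(e))_e$ places $v$ and $x$ at $\ell_1$-distance $\sum_ew_e|J_{vx}(e)|$. This lies between $d(v,x)$ and $\alpha\,d(v,x)$. Constant-degree expanders need distortion $\Omega(\log n)$ in $\ell_1$ [9], so on them $\alpha=\Omega(\log n)$. Theorem 3 gives all three claims. □

## 7 Limits of Local Awareness in General Graphs

### 7.1 Shortest-Path Routing

Shortest-path routing has stretch 1, but in general it is not additive. Closing a path into a ring already raises the deterministic ratio from sublogarithmic to polynomial.

**Theorem 4.** *On the unit-weight ring with $n=2k+1\ge4R$ nodes and shortest-path routing, every deterministic $R$-aware algorithm has ratio at least $\sqrt{k/R}-1$.*

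**Proof.** Number the nodes $-k,\dots,k$ modulo $n$. Let the algorithm be $\zeta$-competitive with additive constant $\beta$. Divide $[0,T]$ into slots of length $\theta$. We construct two inputs, each with one source of rate 1 in every slot.

In the first input, the source is $-R$ if the host just before the slot is positive, and $R$ otherwise. It is at least $R$ hops from that host. Staying at node 0 costs at most $RT+n$, so the algorithm pays at most $Y=\zeta(RT+n)+\beta$. Call a slot *quiet* if it contains no migration. At most $Y$ slots are not quiet.

The second input differs only in the quiet slots. If the host in such a slot is $x$, the source is $x+k$ or $x-k$, whichever arrives from the same side as in the first input. The views are unchanged, so the algorithm behaves identically. It now pays at least $k(T-Y\theta)$.

On the second input, the adversary stays at node $k$. In a quiet slot it pays at rate at most $|x|+1$. By the triangle inequality, $|x|$ is at most $R$ plus the algorithm's access rate on the first input. Therefore

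$$k(T-Y\theta)\le\zeta\big(n+Y+(R+1)T+kY\theta\big)+\beta .$$

Letting $\theta\to0$ and then $T\to\infty$ gives $k\le\zeta(\zeta R+R+1)\le R(\zeta+1)^2$. □

**Theorem 5.** *For all $R\ge1$ and $m\ge2$, there is a weighted network with at most $3m^3R$ nodes, and a choice of shortest paths as routes, under which every randomized $R$-aware algorithm has ratio at least $(m-1)/12$.*

**Proof.** Put $q=m^2$ and $L=mR$. A *cluster* consists of a bottom node and a top node joined by $q$ internally disjoint *rails*, each with $3R$ unit links. Each rail has a *port* at distance $R$ from the bottom and a *client* at distance $2R$ from the bottom. Take $m$ clusters. For each rail index, join the corresponding ports of every two clusters by a *long link* of weight $L$.

For a host $y$, let $a(y)$ be the index of its rail, with $a(y)=1$ at a top or bottom node. Traffic from other clusters reaches $y$ as follows:

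- A client descends to its own port, takes the long link, and then follows a fixed shortest path inside the cluster of $y$.
- A top node descends rail $a(y)$ to its client, and then follows that client's route.

These are shortest paths. Between two clusters it is optimal to use exactly one long link. Within a cluster, a client is at distance $3R$ from every other port, which is attained through its own port. A top node is equally far from all ports of its cluster, and port $a(y)$ is a nearest port to $y$. Choose all remaining routes to be arbitrary shortest paths.

In *pattern $j$*, every client of cluster $j$ and the top node of every other cluster generate traffic at rate $1/q$. We claim that a host $y$ in cluster $i$ has the same view in all patterns $j\ne i$.

First, each cluster other than $i$ sends rate $1/q$ along the route of its client on rail $a(y)$. That route has more than $R$ hops, so the view does not reveal whether the traffic began at the client or at the top. Second, each other port of cluster $i$ admits traffic at rate $1/q$. These ports are at least $R$ hops from $y$, so the view does not reveal which cluster sent it. Third, the top of cluster $i$ generates rate $1/q$ in all these patterns. This proves the claim. Call the common view *blank*.

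Now use phases of length $m$, each with an independent uniformly random pattern $j$. The adversary moves to the top of cluster $j$ at cost at most $L+4R\le3L$. Its access rate is $R+(m-1)(L+4R)/q\le3R$. It therefore pays at most $6L$ per phase.

Fix the algorithm's random choices and the earlier phases. Order the clusters by first visit in the execution in which every view is blank, with unvisited clusters last. The real execution follows this one until it enters cluster $j$. If $j$ is in position $p$, the algorithm either crosses at least $p-1$ long links, or stays outside cluster $j$ for the whole phase and pays at least $mL$. Its expected cost per phase is thus at least $(m-1)L/2$. □

### 7.2 Inexact Load Variables

Equation (1) subtracts quantities that may be close, so TRACE relies on exact readings. Call the load variables *$\nu$-accurate* if $|\sigma|$ is known but each reading may have an adversarial error of up to $\nu|\sigma|$. In this subsection the algorithm may choose any routing at time 0, possibly at random. The traffic does not depend on that choice, but the errors may.

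**Theorem 6.** *Let $0<\nu\le1/6$, and let the load variables be $\nu$-accurate.*

*(a) Every network has a randomized 1-aware algorithm with ratio $O(\log n\log\log n)$.*

*(b) There are arbitrarily large unit-weight networks on which every randomized $R$-aware algorithm, with any choice of routing, has ratio*

$$\Omega\!\left(\frac{\log n}{R+\log(1/\nu)+\log\log n}\right).$$

**Proof.** (a) By [1], there is a distribution over spanning trees that stretches each distance by $O(\log n\log\log n)$ in expectation. Route and migrate along a tree drawn from it. It suffices to give a constant-competitive algorithm on a tree.

At the events of a Poisson process of rate $|\sigma|$, repeatedly cross a link whose reading exceeds $2|\sigma|/3$, until there is none. Such a link truly carries more than half of the traffic, so the walk never turns back. Suppose it leads from $x$ to $y$. Every link at $y$ carries at most $5|\sigma|/6$, so $f(u)\ge|\sigma|\,d(y,u)/6$.

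Use the potential $2d(x,u)$. The access rate is at most $f(u)+|\sigma|\,d(x,u)$. A walk costs at most $d(x,u)+d(y,u)$ and changes the potential by $2d(y,u)-2d(x,u)$. Cost plus potential thus grows at expected rate at most $f(u)+3|\sigma|\,d(y,u)\le19f(u)$. A migration of OPT raises the potential by at most twice its cost. So the ratio on a tree is at most 19.

(b) Take a $D$-regular expander, with $D$ constant, whose random-walk matrix $P$ has all nontrivial eigenvalues in $[-\frac12,\frac12]$. Its diameter is $O(\log n)$, and each host has at most $2D^R$ load variables. Put

$$Q=\lceil\log^2n\rceil,\qquad k=\lceil\log_4(8QD^R/\nu^2)\rceil .$$

We may assume $k\le\frac14\log_Dn$, since otherwise the claim is trivial.

Use phases of length $\log n$. In each phase choose a node $v$ uniformly and independently. The traffic is $\mu_v$, the distribution of a $k$-step random walk from $v$. By moving to $v$, the adversary pays $O(k\log n)$ per phase.

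Fix the algorithm's random choices, including its routing, and the earlier phases. Each load variable has the form $\langle a,\sigma\rangle$ with $a\in[0,1]^V$. As a function of $v$, the value $\langle a,\mu_v\rangle=(P^ka)(v)$ has variance at most $4^{-k}$. Call its mean the *blank* reading. The adversary reports the blank reading whenever it is within $\nu$ of the true value, and reports the true value otherwise.

Let $U$ consist of the first $Q$ distinct hosts in the execution of the phase with only blank readings, or of all its hosts if there are fewer. By Chebyshev's inequality, some blank reading at a host in $U$ is off by more than $\nu$ with probability at most $2QD^R4^{-k}/\nu^2\le\frac14$. Also, $v$ lies within $\frac12\log_Dn$ hops of $U$ with probability at most $2Q/\sqrt n$, which is at most $\frac14$ for large $n$.

If neither event occurs, the real execution follows the blank one until it leaves $U$. Leaving $U$ takes at least $Q$ migrations. Staying in $U$ costs at least $\frac12\log_Dn-k\ge\frac14\log_Dn$ per unit time. The expected cost per phase is therefore $\Omega(\log^2n)$, and the ratio is $\Omega((\log n)/k)$. □

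## 8 Conclusions and Future Directions

We determined the deterministic competitive ratio on unit-weight trees as a function of the awareness radius, including its leading constant. With randomization and exact counters, radius one loses at most a factor of 3 under any additive routing. Under shortest-path routing, the loss can be polynomial.

Three questions remain open. **(a)** With exact counters, can a non-additive routing give a 1-aware algorithm a ratio of $o(\log n)$ on every network? **(b)** Does every network have a routing under which a deterministic 1-aware algorithm has a polylogarithmic ratio? **(c)** How do the bounds change when migrations take time? The lower-order terms in Theorem 1 are also large, so the parameters of PDS would need tuning before practical use.
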